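\documentclass[11pt]{article}
\title{Asymptotics for the Gap Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts,amsmath,amssymb,bm}
\def\qed{\hfill$\diamondsuit$}
\def\Gap{{\rm Gap}}
\def\vol{{\rm vol}}
\def\E{{\rm E}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\begin{document}
\maketitle

\begin{abstract}
The Gap statistic is a standard way of choosing the number of clusters for the $k$-means. It was proposed in 2001 with the heuristic that it should be largest at the true number $K$ when the clusters are well separated, and its support has remained empirical. We determine when the heuristic is correct for spherical Gaussian mixtures with many well separated clusters spread out in $\mathbb{R}^p$. The answer depends on the ratio of the largest cluster weight to the average weight. It changes sharply at a constant $w_p\in(1,2.67)$ given by a variational formula. Below $w_p$, the maximizer of the statistic exceeds $K$ by at most a constant that depends only on $p$. The constant is zero for $p\le 2$ and for all large $p$, and equal weights give consistency in every dimension. Above $w_p$, there are weights for which the maximizer exceeds $K$ by a fixed proportion, however far apart the clusters are. The threshold extends to other cluster shapes. The proof rests on estimates, with explicit constants, of the gain from adding centroids to an optimal $k$-means solution.
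\end{abstract}

\section{Introduction}
\label{sec:introduction}

The $k$-means needs the number of clusters as an input, and this number is rarely known. One of the most widely used ways of estimating it is the Gap statistic of Tibshirani, Walther, and Hastie~\cite{twh}, which compares the fit of the $k$-means to the data with its fit to uniform noise. They argued heuristically that the statistic should be largest at the true number of clusters if the clusters are well separated. Zhang~\cite{zhang} showed that, for known $k$, the $k$-means with max-min initialization recovers a well separated Gaussian mixture exactly, with no condition on the cluster weights. He recommended the Gap statistic for unknown $k$ on the basis of simulations, and he stressed three difficult cases: many clusters, small clusters, and outliers. Our goal is to decide whether the Gap statistic is consistent in such a setting.

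We make three contributions. The first is a sharp threshold. When there are many clusters, the maximizer of the Gap statistic is correct, up to a bounded error, if the largest weight is less than $w_p$ times the average weight. The error is zero in all but finitely many dimensions. Beyond $w_p$, the error can be proportional to the number of clusters. The second is the tool behind the threshold, namely lower bounds for the decrease of the optimal $k$-means criterion when one centroid, or a bounded number of them, is added. The third is a set of consequences for common designs. The statistic overestimates for typical random weights, for moderately elongated clusters, and in the presence of many outliers. Its usual stopping rule reports a single cluster when many centers are drawn from a normal distribution.

Let ${\cal D}=\{{\bm x}_1,\dots,{\bm x}_n\}\subset\mathbb{R}^p$ be the data set. The optimal value of the sum-of-squares (SSQ) criterion is
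$$
W_k=\min_{{\bm c}_1,\dots,{\bm c}_k}\sum_{i=1}^n\min_j\|{\bm x}_i-{\bm c}_j\|^2 .
$$
Let $B_n$ be the smallest box that contains ${\cal D}$ and has its edges parallel to a chosen orthonormal frame. The choices in~\cite{twh} are the coordinate axes and the principal components, and we allow both. Draw $N$ reference samples of size $n$ uniformly from $B_n$, and let $W^*_{k,b}$ be the optimal SSQ of the $b$th one. The Gap statistic is
\begin{equation}
\label{eq:gap}
\Gap(k)={1\over N}\sum_{b=1}^N\log W^*_{k,b}-\log W_k,\qquad k=1,\dots,M.
\end{equation}
Let $s_k$ be $(1+1/N)^{1/2}$ times the standard deviation of the $\log W^*_{k,b}$. We write $\hat k$ for any estimator with
$$
\Gap(\hat k)\ge\max_{k\le M}\Gap(k)-o_P(1).
$$
This covers the exact maximizer and the smallest $k$ within one standard error of the maximum~\cite{dudoit}. We write $\tilde k$ for the stopping rule of~\cite{twh}, which is the smallest $k$ with $\Gap(k)\ge\Gap(k+1)-s_{k+1}$, or $M$ if there is none.

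Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} establishes the threshold under the $k$-means model, and Section~\ref{sec:extension} goes beyond that model. Section~\ref{sec:application} applies the theory to designs like those of~\cite{zhang}. Section~\ref{sec:discussion} discusses what remains open. The proofs are collected in the Appendix.

\section{Related Work}
\label{sec:related}

For a known number of clusters, the theory is well developed. It ranges from consistency of the optimal centroids~\cite{pollard} to sharp separation thresholds for exact recovery~\cite{chen}. The initialization in~\cite{zhang} is the farthest-first traversal of Gonzalez~\cite{gonzalez}.

Less is known about choosing $k$ from the SSQ curve. In 1988, Krzanowski and Lai~\cite{krzanowski} based a rule on $k^{2/p}W_k$. In 2001, Tibshirani, Walther, and Hastie~\cite{twh} introduced~\eqref{eq:gap}. Their theorems concern the choice of the reference distribution. In 2002, Dudoit and Fridlyand~\cite{dudoit} observed overestimation in experiments. In 2003, Sugar and James~\cite{sugar} used rate-distortion theory to motivate a different rule. Later work proposed variants of the Gap statistic and compared them numerically~\cite{yan,mohajer,schubert,benchmark}. Other estimators of the number of clusters do have guarantees~\cite{bkk,qing,gassiat}. We know of no earlier consistency theorem for the Gap statistic under a Gaussian mixture, and of no threshold for its failure.

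Our analysis uses quantization theory. For a distribution $P$, let
$$
V_k(P)=\min_{{\bm c}_1,\dots,{\bm c}_k}\int\min_j\|{\bm x}-{\bm c}_j\|^2\,dP({\bm x}).
$$
We write $V_k(B)$ when $P$ is uniform on a box $B$. Zador's theorem~\cite{zador}, in the form of~\cite[Theorem 6.2]{graf}, states that if $P$ has a density $f$ and a finite moment of order greater than two, then
\begin{equation}
\label{eq:zador}
\lim_{k\to\infty}k^{2/p}V_k(P)=Q_p\Big(\int f^{p\over p+2}\Big)^{p+2\over p},\qquad Q_p=\inf_k k^{2/p}V_k([0,1]^p)>0.
\end{equation}
This is too coarse for consistency, which depends on the difference $V_k-V_{k+1}$. In 2012, Graf, Luschgy, and Pag\`es~\cite{glp} showed that the difference has order $k^{-1-2/p}$ for a large class of distributions. We need the constant in front of this order.

Our estimates of the constant borrow four ideas. They are the boundary nets used in proofs of~\eqref{eq:zador}~\cite{graf}, averaging over the position of a new centroid~\cite{elnmeir}, Gruber's stability theorem for hexagonal patterns~\cite{gruber}, and a Gaussian orthant inequality of Mulgund~\cite{mulgund}. The last builds on work of Milman, Nakamura, and Tsuji; see~\cite{nakamura} and the references in~\cite{mulgund}.

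\section{Main Result}
\label{sec:main}

We first reduce the Gap curve to a comparison of two deterministic curves, one for the mixture and one for the box. We then state the threshold and the estimates for the box on which it depends.

\subsection{Gaussian Mixture Models}

Suppose that the observations are independent, with
\begin{equation}
\label{eq:model}
{\bm x}_i\sim\sum_{r=1}^K\alpha_r\,{\cal N}({\bm\mu}_r,\sigma^2{\bf I}).
\end{equation}
The integers $p$, $K$, $N$, and $M\ge K$ and the positive weights $\alpha_r$ are fixed as $n\to\infty$. The centers and $\sigma$ may vary with $n$. Let $d$ and $\Delta$ be the smallest and the largest distance between two centers. We use two conditions.
\begin{itemize}
\item[(a)] $d/\sigma\to\infty$.
\item[(b)] There is a constant $A\ge2$ such that $\max_{r,r'}{\bm u}^\top({\bm\mu}_r-{\bm\mu}_{r'})\ge\Delta/A$ for every unit vector ${\bm u}$.
\end{itemize}
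Condition (a) is weaker than the separation assumed in~\cite{zhang}, which is
\begin{equation}
\label{eq:separation}
\liminf_{n\to\infty}d/[\sigma(32\log n)^{1/2}]>1.
\end{equation}
Condition (b) says that the centers do not flatten onto a hyperplane.

Let ${\cal B}_A$ be the set of boxes whose longest edge is at most $A$ times the shortest. Let $D_m=V_m({\cal N}({\bm0},{\bf I}))/p$ be the fraction of the variance of one cluster that remains when it receives $m$ centroids. For $k\ge K$, define
\begin{equation}
\label{eq:limit curve}
R(k)=\min\Big\{\sum_{r=1}^K\alpha_rD_{m_r}:\ m_r\ge1,\ \sum_{r=1}^K m_r\le k\Big\},\qquad
G_B(k)=\log{V_k(B)\over V_K(B)}-\log R(k).
\end{equation}

\begin{lem}
\label{lem:limit}
Under Condition (a), $s_k\stackrel{P}\to0$ for all $k$, and $\Gap(k)-\Gap(K)\stackrel{P}\to-\infty$ for $k<K$. For $k\ge K$,
$$
\Gap(k)-\Gap(K)=G_{B_n}(k)+o_P(1).
$$
Under Condition (b), $\Pr(B_n\in{\cal B}_A)\to1$.
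\end{lem}

The separation does not appear in $R(k)$. Thus, moving the clusters apart prevents $\hat k$ from being too small, but it gives no protection against $\hat k$ being too large.

\medskip
{\it Example 1:} Let $p=1$ and $K=2$. Then $V_k(B)$ is proportional to $k^{-2}$, and $R(3)=1-(2/\pi)\max_r\alpha_r$. Hence $G_B(3)>0$ if and only if $\max_r\alpha_r>5\pi/18\approx0.873$. With weights $0.9$ and $0.1$ and $M\ge3$, both $\hat k$ and $\tilde k$ exceed $2$ with probability tending to one.

\subsection{Gap Consistency}

\begin{defn}
The imbalance of the mixture~\eqref{eq:model} is $K\max_r\alpha_r$. The critical imbalance in dimension $p$ is
\begin{equation}
\label{eq:wp}
w_p=\inf_{m\ge2}{m-1\over D_m^{-p/2}-1}.
\end{equation}
The Gap statistic is consistent if $\Pr(\hat k=K)\to1$.
\end{defn}

\begin{lem}
\label{lem:gaussian}
For all $m\ge1$, we have $D_m\ge1-2(m-1)/(\pi p)$, with equality at $m=2$. For all $p$,
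$$
1<w_p<(e^{1/\pi}-1)^{-1}<2.67.
$$
Moreover, $w_2\le3(\pi-2)/2$.
\end{lem}

For $p=1$, the tables in~\cite{max} give the values $1.518$, $1.547$, and $1.565$ for the ratio in~\eqref{eq:wp} at $m=2,3,4$, and~\eqref{eq:zador} gives the limit $1.649$. This suggests that $w_1\approx1.518$. These values are not used in the proofs. The following is our main theorem.

\begin{thm}
\label{thm:main}
Fix $p$, $A$, and $w\ge1$. There is $K_0=K_0(p,A,w)$ such that the following hold for every $K\ge K_0$ and all centers satisfying Conditions (a) and (b).
\begin{itemize}
\item[(i)] Suppose that $w<w_p$. For all weights with imbalance at most $w$ and every $M\ge K$,
$$
\lim_{n\to\infty}\Pr(K\le\hat k\le K+J_p)=1,
$$
where the integer $J_p$ depends only on $p$.
\item[(ii)] There is an absolute constant $p_0$ such that $J_p=0$ for $p\le2$ and for $p\ge p_0$. In any dimension, $J_p$ can be replaced by $0$ in (i) if also $w<\pi p/(2p+2)$. In particular, the Gap statistic is consistent for equal weights in every dimension.
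\item[(iii)] Suppose that $w>w_p$. There are $\gamma>0$ and an integer $m$, depending only on $p$ and $w$, and there are weights with imbalance at most $w$, such that for every $M\ge mK$,
$$
\lim_{n\to\infty}\Pr\{\hat k\ge(1+\gamma)K\}=1.
$$
\end{itemize}
\end{thm}

Formula~\eqref{eq:wp} has a simple meaning. Suppose that $K/w$ clusters share almost all of the mass. Giving $m$ centroids to each of them multiplies the SSQ of the data by $D_m$. It multiplies the number of centroids by $1+(m-1)/w$, and hence the SSQ of the reference by about $[1+(m-1)/w]^{-2/p}$. The data gain more for some $m$ exactly when $w>w_p$.

The positive statements do not require the global solution of the $k$-means on the data.

\begin{cor}
\label{cor:algorithm}
Parts (i) and (ii) of Theorem~\ref{thm:main} remain true if $W_k$ is replaced by the SSQ of any $k$-means method that returns the true partition at $k=K$ with probability tending to one. Under~\eqref{eq:separation}, this includes Algorithm 1 of~\cite{zhang}. If the reference term in~\eqref{eq:gap} is also replaced by $-(2/p)\log k$, then Condition (a) and an imbalance below $w_p$ give consistency for every $K$ and $p$.
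\end{cor}

\subsection{The Reference Curve}

Zador's theorem compares $K$ with $(1+t)K$ for a fixed $t>0$. The difficulty in Theorem~\ref{thm:main} is to compare $K$ with $K+j$ for $j=o(K)$, where the unknown error in~\eqref{eq:zador} can dominate. The optimal centroids of a box are not known for $p\ge3$, even asymptotically. We therefore modify an arbitrary optimal solution locally.

\begin{defn}
A pair $(c,J)$, with $c\ge0$ and $J$ a positive integer, is admissible in dimension $p$ if, for every $A$ and all sufficiently large $k$,
\begin{equation}
\label{eq:admissible}
V_{k+J}(B)\le\Big(1-{cJ\over pk}\Big)V_k(B)\qquad\text{for all }B\in{\cal B}_A.
\end{equation}
Let $\kappa_p$ be the supremum of the $c$ for which $(c,1)$ is admissible.
\end{defn}

\begin{thm}
\label{thm:increments}
(i) For every $p$ and every $0\le c<2$, some pair $(c,J)$ is admissible. No pair with $c>2$ is admissible. (ii) For every $p$, $\kappa_p\ge p/(p+1)$. (iii) $\kappa_1=2$, $\kappa_2>1.11$, and $\lim_{p\to\infty}\kappa_p=2$.
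\end{thm}

Splitting a cluster of weight $w/K$ lowers the SSQ of the data by the fraction $2w/(\pi pK)$. The relevant comparison is therefore between $\kappa_p$ and $2w/\pi$. It also controls the stopping rule.

\begin{cor}
\label{cor:stopping}
Assume Conditions (a) and (b) and an imbalance at most $w<\pi\kappa_p/2$. If $K$ is sufficiently large, then $\Pr(\tilde k\le K)\to1$. The bound $\pi\kappa_p/2$ always exceeds $1$, equals $\pi$ for $p=1$, and tends to $\pi$ as $p\to\infty$.
\end{cor}

\section{Extension}
\label{sec:extension}

The threshold does not depend on normality. Let the observations of the $r$th cluster be ${\bm\mu}_r+\sigma{\bm\epsilon}_i$, where ${\bm\epsilon}_i$ has a fixed distribution $P_r$ with a density, mean zero, and a finite third moment. This includes the linear and quadratic discriminant models in~\cite{zhang}. Define
$$
w_*(P)=\inf_{m\ge2}{m-1\over[V_1(P)/V_m(P)]^{p/2}-1},\qquad
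\eta_r={\alpha_rV_1(P_r)\over\sum_{r'}\alpha_{r'}V_1(P_{r'})}.
$$
Here $\eta_r$ is the share of the $r$th cluster in the true SSQ.

\begin{thm}
\label{thm:shapes}
Assume Condition (a) and $\Pr(B_n\in{\cal B}_A)\to1$.
\begin{itemize}
\item[(i)] For every $\theta\in(0,1)$, there are $J(p,\theta)$ and $K_0(p,A,\theta)$ with the following property. If $K\ge K_0$ and $K\eta_r\le\theta w_*(P_r)$ for all $r$, then $\Pr\{K\le\hat k\le K+J(p,\theta)\}\to1$.
\item[(ii)] If all $P_r$ equal $P$, $w\ge1$, and $w>w_*(P)$, then the conclusion of Theorem~\ref{thm:main}(iii) holds for large $K$, with constants that also depend on $P$.
\end{itemize}
\end{thm}

When $w_*(P)<1$, the Gap statistic overestimates even for equal weights. For $P={\cal N}({\bm0},{\bm\Sigma})$, splitting along the leading eigenvector shows that this happens if $\lambda_{\max}/{\rm tr}({\bm\Sigma})>(\pi/2)(1-2^{-2/p})$. In the plane, it is enough that one standard deviation is twice the other. It also happens for clusters that are uniform on squares, because~\eqref{eq:zador} and $Q_2=5/(18\sqrt3)$ give $w_*(P)\le6Q_2<1$.

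Condition (b) forces $K>p$. The next result concerns the opposite case of few clusters in many dimensions. It needs no lower bound on $K$.

\begin{thm}
\label{thm:pca}
In~\eqref{eq:model}, let ${\bm\mu}_r=\phi_n{\bm\nu}_r$, where the fixed and distinct points ${\bm\nu}_r$ span an affine space of dimension $q\ge1$, and $\phi_n/[\sigma(\log n)^{1/2}]\to\infty$. Let $B_n$ be aligned with the principal components. If the imbalance is at most $p/(6q)$, then the Gap statistic is consistent.
\end{thm}

\section{Application}
\label{sec:application}

The simulations in~\cite{zhang} draw the centers from a normal distribution. Accordingly, let ${\bm\mu}_r=\phi_n{\bm\nu}_r$ in~\eqref{eq:model}, where the ${\bm\nu}_r$ are independent ${\cal N}({\bm0},{\bf I})$ vectors and $\phi_n/\sigma\to\infty$. Call an event $E$ typical if $\lim_{K\to\infty}\liminf_{n\to\infty}\Pr(E)=1$.

\begin{cor}
\label{cor:random}
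Let $p$ be arbitrary and $M\ge2K$. (i) For equal weights, both $\hat k=K$ and $\tilde k=1$ are typical. (ii) If the weights are drawn uniformly from the simplex, then $\hat k\ge(1+\gamma)K$ is typical for some $\gamma=\gamma(p)>0$.
\end{cor}

Thus, the two common ways of reading the same Gap curve can give $K$ and $1$. One may also ask whether the max-min algorithm, which isolates outliers well, removes the overestimation. The next theorem shows that it does not. Here $K$ grows with $n$ and the labels are fixed.

\begin{thm}
\label{thm:outliers}
Suppose that the data come from $K$ spherical Gaussian clusters satisfying~\eqref{eq:separation} and Condition (b), and that all but a fixed number $K_1\ge1$ of them are single observations. Let $K/(\log n)^{p/2}\to\infty$ and $K\log n/n\to0$. If every SSQ in~\eqref{eq:gap} is computed by Algorithm 1 of~\cite{zhang}, then $\Gap(2K)-\Gap(K)\stackrel{P}\to\infty$.
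\end{thm}

\section{Discussion}
\label{sec:discussion}

The uniform reference prices an extra centroid by the average cluster, whereas the data spend it on the largest one. The Gap statistic tolerates this mismatch only up to the factor $w_p<2.67$. A method can therefore recover the partition for arbitrary weights when $K$ is known, and lose this property when $K$ is chosen by the Gap statistic.

Three questions remain open. First, for $3\le p<p_0$ and $\pi p/(2p+2)\le w<w_p$, we prove that the error is bounded but not that it is zero. The inequality $\kappa_p\ge2w_p/\pi$ would close this gap. Second, $K_0$ and $p_0$ are not explicit, and we have not evaluated the infimum in~\eqref{eq:wp}. Third, except in Theorem~\ref{thm:outliers}, the reference samples are clustered optimally. A local solution may give a different reference curve. The last statement of Corollary~\ref{cor:algorithm} avoids this issue.

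\appendix
\section{Proofs}

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\omega_p$ is the volume of the unit ball. We use~\eqref{eq:zador} in the form
\begin{equation}
\label{eq:uniform zador}
k^{2/p}V_k(B)/\vol(B)^{2/p}\to Q_p\qquad\text{uniformly in }B\in{\cal B}_A.
\end{equation}
The convergence is uniform because the shapes in ${\cal B}_A$ form a compact set, and changing each edge by a factor of at most $1+\varepsilon$ changes every $V_k$ by a factor of at most $(1+\varepsilon)^2$.

\medskip
{\bf Proof of Lemma~\ref{lem:limit}.} Take $\sigma=1$. For the claims under Condition (a), we allow the noise distributions $P_r$ of Section~\ref{sec:extension}. In that case, the sum minimized in~\eqref{eq:limit curve} is $\sum_r\eta_rV_{m_r}(P_r)/V_1(P_r)$.

The map $P\mapsto V_k(P)^{1/2}$ is $1$-Lipschitz in the quadratic Wasserstein distance, and empirical distributions converge in this distance. Let $\ell$ be the longest edge of $B_n$. A reference sample is the image of a uniform sample from the unit cube under an $\ell$-Lipschitz affine map. Also, $\ell^2/(12k^2)\le V_k(B_n)\le p\ell^2/12$. Therefore,
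\begin{equation}
\label{eq:reference limit}
W^*_{k,b}/[nV_k(B_n)]\stackrel{P}\to1.
\end{equation}
This gives $s_k\stackrel{P}\to0$. The same bounds show that $\log[V_k(B_n)/V_K(B_n)]$ is bounded.

Let $\bar V=\sum_r\alpha_rV_1(P_r)$. For $k\ge K$, using an optimal set of $m_r$ points in each cluster gives $W_k/n\le\bar VR(k)+o_P(1)$. A set of centroids with no point within $d/8$ of ${\bm\mu}_r$ has SSQ at least $(d/16)^2$ times the number of observations in that cluster with $\|{\bm\epsilon}_i\|\le d/16$. This number is $n[\alpha_r+o_P(1)]$. Hence $W_k/n\stackrel{P}\to\infty$ for $k<K$. For $k\ge K$, it follows that, with probability tending to one, every ${\bm\mu}_r$ has an optimal centroid within $d/8$.

On this event, let $m_r\ge1$ count the optimal centroids at distance less than $d/2$ from ${\bm\mu}_r$. Then $\sum_rm_r\le k$. Every observation of the $r$th cluster with $\|{\bm\epsilon}_i\|\le d/8$ is assigned to one of these $m_r$ centroids. Such observations form a proportion $1-o_P(1)$ of the cluster, and their empirical noise distribution converges to $P_r$ in the Wasserstein distance. Thus $W_k/n\ge\bar VR(k)-o_P(1)$. Since $R(K)=1$, the claims under Condition (a) follow.

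For the last claim, let $h=(\log n)^{1/2}$. With probability tending to one, all Gaussian noise vectors have norm at most $2h$. Cover the sphere of radius $1.2h$ by a fixed number of balls of radius $0.1h$ centered on it. Each ball has probability at least a constant times $n^{-0.845}$. So, with probability tending to one, each contains a noise vector from every cluster. Then, for every unit ${\bm u}$, each cluster has a noise vector with ${\bm u}^\top{\bm\epsilon}_i\ge h$. The range of the data in any direction therefore lies between $\Delta/A+2h$ and $\Delta+4h$. The ratio of these bounds is at most $A$. \qed

\medskip
{\bf Proof of Lemma~\ref{lem:gaussian}.} Let ${\bm z}\sim{\cal N}({\bm0},{\bf I})$, and let $C_1,\dots,C_m$ be optimal cells with probabilities $a_j=\Phi(t_j)$. Then
$$
p(1-D_m)=\sum_j\|\E({\bm z}1_{C_j})\|^2/a_j\le\sum_j\varphi(t_j)^2/a_j,
$$
because a half-space maximizes $\|\E({\bm z}1_C)\|$ among sets of a given probability. Comparing the Gaussian measure of a centered square with that of its circumscribed disc gives $[2\Phi(t)-1]^2\le1-e^{-t^2}$. Equivalently, $\varphi(t)^2\le(2/\pi)\Phi(t)\bar\Phi(t)$. Hence
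$$
p(1-D_m)\le{2\over\pi}\sum_j(1-a_j)={2(m-1)\over\pi}.
$$
Two opposite half-spaces through the origin give equality for $m=2$.

Taking $m=2$ in~\eqref{eq:wp} and using $D_2^{-p/2}>e^{1/\pi}$ gives the general upper bound. For $p=2$, the four quadrants give $D_4\le1-2/\pi$, so $w_2\le3(\pi-2)/2$.

For the lower bound, let $I$ be the index of the cell containing ${\bm z}$. The Gaussian maximizes entropy for a given variance, so
$$
{p\over2}\log(2\pi e)=H(I)+h({\bm z}\,|\,I)\le\log m+{p\over2}\log(2\pi eD_m).
$$
The inequality is strict for $m\ge2$, because each cell lies in a half-space and its conditional distribution is not Gaussian. Hence every ratio in~\eqref{eq:wp} exceeds $1$. The same entropy bound for the unit cube gives $Q_p\ge p/(2\pi e)$. By~\eqref{eq:zador},
$$
m^{2/p}D_m\to{2\pi Q_p\over p}(1+2/p)^{1+p/2}>1.
$$
So the limit of the ratios also exceeds $1$, and $w_p>1$. \qed

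\medskip
{\bf Proof of Theorem~\ref{thm:main}.} We use Theorem~\ref{thm:increments}, which is proved independently below. Write $k=K+j$ and $t=j/K$.

(i) By Lemma~\ref{lem:limit}, it suffices to show that $\sup_{B\in{\cal B}_A}G_B(K+j)<0$ for each $j>J_p$. Put $\theta=w/w_p<1$. Every allocation in~\eqref{eq:limit curve} satisfies $\sum_r\alpha_r(m_r-1)\le wt$. By~\eqref{eq:wp}, $D_m\ge[1+(m-1)/w_p]^{-2/p}$ for all $m\ge1$. Jensen's inequality and Lemma~\ref{lem:gaussian} give, respectively,
\begin{equation}
\label{eq:data bounds}
R(K+j)\ge(1+\theta t)^{-2/p},\qquad R(K+j)\ge1-{2wt\over\pi p}.
\end{equation}

Next, we claim that for every $0<c<2$ there is $j_c=j_c(p)$ such that, for all large $K$,
\begin{equation}
\label{eq:iterated}
V_{K+j}(B)/V_K(B)\le(1+t)^{-c/p}\qquad\text{for all }j>j_c\text{ and }B\in{\cal B}_A.
\end{equation}
Take an admissible pair $(c',J)$ with $c'>c$, and let $j'=J\lfloor j/J\rfloor$. Since $1-c'J/(pk)\le(1+J/k)^{-c'/p}$, iterating~\eqref{eq:admissible} bounds the left side of~\eqref{eq:iterated} by
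$$
(1+j'/K)^{-c'/p}\le(1+t)^{-c'j'/(pj)}.
$$
As $j'/j\ge1-J/j$, the claim follows. If $c<\kappa_p$, we can take $J=1$, so that $j'=j$ and $j_c=0$.

Lemma~\ref{lem:gaussian} gives $2w_p/\pi<1.7$. Take $c=1.8$ and $J_p=j_c$. Since $c>2w/\pi$, there is $\varepsilon>0$ such that $(1+t)^{-c/p}<1-2wt/(\pi p)$ for $0<t\le\varepsilon$. By~\eqref{eq:data bounds} and~\eqref{eq:iterated}, this settles $J_p<j\le\varepsilon K$. For $j>\varepsilon K$, \eqref{eq:uniform zador} and~\eqref{eq:data bounds} give
\begin{equation}
\label{eq:far range}
G_B(K+j)\le{2\over p}\log{1+\theta t\over1+t}+o(1)\le{2\over p}\log{1+\theta\varepsilon\over1+\varepsilon}+o(1)
\end{equation}
as $K\to\infty$, uniformly in $j$ and $B$. The right side is negative for large $K$.

(ii) If $2w/\pi<\kappa_p$, the same argument with $c$ between these two numbers has $j_c=0$. By Theorem~\ref{thm:increments}(iii), this condition holds for all $w<w_p$ when $p=1$ or $p$ is large, since then $\kappa_p>1.7$. It holds for $p=2$, since $2w_2/\pi\le3(\pi-2)/\pi<1.1$. By Theorem~\ref{thm:increments}(ii), it holds in any dimension when $w<\pi p/(2p+2)$. This last bound exceeds $1$ for $p\ge2$, which covers equal weights.

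(iii) Choose $m$ such that $3\delta=-\log\{D_m[1+(m-1)/w]^{2/p}\}$ is positive. Let $L=\lceil K/w\rceil$, which is less than $K$ for large $K$. Give $L$ clusters the weight $(1-1/K)/L$, and divide the remaining mass $1/K$ equally among the others. The imbalance is at most $w$.

For $k_1=K+(m-1)L\le mK$, we have $R(k_1)\le D_m+1/K$. By~\eqref{eq:uniform zador}, $G_B(k_1)\ge2\delta$ on ${\cal B}_A$ for large $K$. If $K\le k\le(1+\gamma)K$, then at most $\gamma K$ clusters receive more than one centroid. Hence $R(k)\ge1-w\gamma$, and $G_B(k)\le-\log(1-w\gamma)\le\delta$ for small $\gamma$. Lemma~\ref{lem:limit} completes the proof. \qed

\medskip
{\bf Proof of Corollary~\ref{cor:algorithm}.} The SSQ of any method is at least $W_k$, and the SSQ of the true partition is $[1+o_P(1)]W_K$. So the upper bounds for $\Gap(k)-\Gap(K)$ remain valid.

Under~\eqref{eq:separation}, with probability tending to one, every observation is at distance less than $d/4$ from its center. Distances within these balls are less than $d/2$, and distances between them exceed $d/2$. The $K$ max-min initial centroids then lie in different clusters, and every iteration returns the true partition.

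With the reference term $-(2/p)\log k$, the first inequality in~\eqref{eq:far range} holds for all $t>0$ without the error term. This proves the last statement. \qed

\medskip
The high-dimensional part of Theorem~\ref{thm:increments} uses the following consequence of Mulgund's inequality. Let $B$ be a box, let $C$ be a set of $k$ points, and let $\rho({\bm x})$ be the distance from ${\bm x}$ to $C$. For ${\bm x}$ uniform on $B$, put
\begin{equation}
\label{eq:v}
v=k\omega_p\rho({\bm x})^p/\vol(B).
\end{equation}

\begin{lem}
\label{lem:void}
For every $\lambda>0$, $\liminf_{p\to\infty}\inf_{B,k,C}\Pr(v>\lambda)\ge e^{-\lambda}$.
\end{lem}

{\bf Proof of Lemma~\ref{lem:void}.} Let $\beta=\varphi/\Phi$, and define $F$ by $F(s+\beta(s))=\log\Phi(s)+\beta(s)^2/2$ for real $s$. We quote two facts from~\cite[Lemmas 4.1, 5.1, 5.2 and Proposition 5.3]{mulgund}. First, $F$ is a differentiable increasing bijection from $(0,\infty)$ onto $(-\infty,0)$. Second, if ${\bm\xi}\sim{\cal N}({\bm0},{\bm\Omega})$ for any correlation matrix ${\bm\Omega}$, and $b_i>0$ and $a_i=F'(b_i)$, then
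$$
\log\Pr({\bm\xi}\le{\bm b}-{\bm\Omega}{\bm a})\ge\sum_iF(b_i)-{\bm a}^\top{\bm\Omega}{\bm a}/2 .
$$

Given unit vectors ${\bm u}_i$ and numbers $t_i>0$, maximize $\sum_iF(t_i+{\bm u}_i^\top{\bm y})-\|{\bm y}\|^2/2$ over ${\bm y}$. The objective tends to $-\infty$ at infinity and at the boundary of its domain, so the maximum is attained in the interior. There ${\bm y}=\sum_ia_i{\bm u}_i$, where $b_i=t_i+{\bm u}_i^\top{\bm y}$ and $a_i=F'(b_i)$. For the Gram matrix ${\bm\Omega}$ of the ${\bm u}_i$, we get ${\bm b}-{\bm\Omega}{\bm a}={\bm t}$ and ${\bm a}^\top{\bm\Omega}{\bm a}=\|{\bm y}\|^2$. Comparing the maximum with the value at ${\bm y}={\bm0}$ gives, for ${\bm z}\sim{\cal N}({\bm0},{\bf I})$,
\begin{equation}
\label{eq:orthant}
\log\Pr({\bm u}_i^\top{\bm z}<t_i\text{ for all }i)\ge\sum_iF(t_i).
\end{equation}
This extends to countable families by taking limits. Since $s\beta(s)\to0$ as $s\to\infty$, we also have $F(t)\ge-[1+o(1)]\bar\Phi(t)$ as $t\to\infty$.

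Rescale so that $\vol(B)=k\omega_p$, and hence $v=\rho({\bm x})^p$. Repeat $C$ periodically along the edges of $B$, counting points with multiplicity. This can only decrease $\rho$. Now the expected number of points within distance $h$ of any fixed translate of ${\bm x}$ is $h^p$.

Fix $\lambda'>\lambda$, and let $a=(\lambda')^{2/p}$ and $\tau^2=(\log p)/p^2$. For ${\bm z}$ independent of ${\bm x}$, set
$$
Y=\rho({\bm x}+\tau{\bm z})^2-\tau^2(\|{\bm z}\|^2-p)=\tau^2p+\min_{\bm c}\{\|{\bm c}-{\bm x}\|^2-2\tau{\bm z}^\top({\bm c}-{\bm x})\}.
$$
By periodicity, $\rho({\bm x}+\tau{\bm z})$ has the distribution of $\rho({\bm x})$. Also, $\tau^2(\|{\bm z}\|^2-p)=o_P(1/p)$, while $a-\lambda^{2/p}$ has order $1/p$. It is therefore enough to prove that $\Pr(Y>a)\ge e^{-\lambda'}-o(1)$.

The event $Y>a$ says that ${\bm u}_{\bm c}^\top{\bm z}<t_{\bm c}$ for all ${\bm c}$, where
$$
{\bm u}_{\bm c}={{\bm c}-{\bm x}\over\|{\bm c}-{\bm x}\|},\qquad t_{\bm c}={\|{\bm c}-{\bm x}\|^2-a+\tau^2p\over2\tau\|{\bm c}-{\bm x}\|}.
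$$
The sum $\Psi({\bm x})=\sum_{\bm c}\bar\Phi(t_{\bm c})$ is the conditional expected number of ${\bm c}$ with $\|{\bm x}+\tau{\bm z}-{\bm c}\|^2\le a+\tau^2(\|{\bm z}\|^2-p)$. Integrating over ${\bm x}$ first gives
$$
\E\Psi=\E[a+\tau^2(\|{\bm z}\|^2-p)]_+^{p/2}\le\lambda'\,\E\exp\Big\{{\log p\over2ap}(\|{\bm z}\|^2-p)\Big\}=\lambda'+o(1).
$$
The event $\rho({\bm x})^2<a-\tau^2p/2$ has probability at most $(a-\tau^2p/2)^{p/2}\le\lambda'p^{-1/(4a)}=o(1)$. Outside this event, all $t_{\bm c}$ are at least $[\log p/(16a)]^{1/2}$, because $t_{\bm c}$ increases with $\|{\bm c}-{\bm x}\|$. By~\eqref{eq:orthant} and Jensen's inequality,
$$
\Pr(Y>a)\ge\E e^{-[1+o(1)]\Psi}-o(1)\ge e^{-\lambda'}-o(1).
$$
All error terms are uniform in $B$, $k$, and $C$. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:increments}.} Let $C$ be an optimal set of $k$ centroids for $B\in{\cal B}_A$, with distance function $\rho$. Unless stated otherwise, rescale so that $\vol(B)=k$. By~\eqref{eq:uniform zador}, $\int_B\rho^2=[Q_p+o(1)]k$.

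(i) Fix an integer $L\ge3$. The box contains $[1-o(1)]k/L^p$ disjoint open cubes of side $L$. For large $k$, one of them, $S$, contains $h\le L^p$ points of $C$. Let $S^-$ and $S^+$ be the concentric cubes of sides $L-2$ and $L+2$. Choose $1$-nets $T^-$ and $T^+$ of their boundaries, each with at most $b=O(L^{p-1})$ points.

If ${\bm x}\in S^-$ and ${\bm c}\notin S$, then the segment between them meets the boundary of $S^-$ at distance at least $1$ from ${\bm c}$. So some point of $T^-$ is at least as close to ${\bm x}$ as ${\bm c}$ is. By the formula for $Q_p$ in~\eqref{eq:zador},
$$
\int_{S^-}\rho^2\ge(L-2)^{p+2}Q_p(h+b)^{-2/p}.
$$
In the same way, if ${\bm x}\notin S^+$ and ${\bm c}\in S$, then some point of $T^+$ is at least as close to ${\bm x}$ as ${\bm c}$ is.

Let $J=\lceil\delta L^p\rceil$ with $\delta>0$, and take $L$ so large that $J>b$. Replace $C\cap S$ by $T^+$ together with an optimal set of $h+J-b$ points for $S^+$. The new set has at most $k+J$ points, and no distance increases outside $S^+$. Hence $\int_B\rho^2$ decreases by at least
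$$
(L-2)^{p+2}Q_p(h+b)^{-2/p}-(L+2)^{p+2}V_{h+J-b}([0,1]^p).
$$
Divide this by $Q_pL^p$, and let $L\to\infty$ along any sequence with $h/L^p\to u\in[0,1]$. The limit is $u^{-2/p}-(u+\delta)^{-2/p}$, which is infinite for $u=0$. It is always at least $1-(1+\delta)^{-2/p}$.

Given $c<c'<2$, choose $\delta$ so that $1-(1+\delta)^{-2/p}>c'\delta/p$. We can then fix $L$, depending only on $p$ and $c'$, so that the decrease is at least $c'Q_pJ/p$ for every $h\le L^p$. Dividing by $\int_B\rho^2$ shows that $(c,J)$ is admissible.

Conversely, iterating~\eqref{eq:admissible} gives $V_k(B)=O(k^{-c/p})$. By~\eqref{eq:zador}, this forces $c\le2$.

(ii) Fix $\Lambda>0$, and define $h$ by $\omega_ph^p=\Lambda$. Add one centroid ${\bm y}$, drawn uniformly from the $h$-neighborhood of $B$. This neighborhood has volume $[1+o(1)]k$. With $v$ as in~\eqref{eq:v} and $\rho_h=\min(\rho,h)$, we have for each ${\bm x}\in B$,
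$$
\int_{\|{\bm y}-{\bm x}\|\le\rho_h}(\rho^2-\|{\bm y}-{\bm x}\|^2)\,d{\bm y}=\omega_p\rho_h^p\Big(\rho^2-{p\rho_h^2\over p+2}\Big)\ge{2\over p+2}\rho^2\min(v,\Lambda).
$$
Averaging over ${\bm x}$ and dividing by $V_k(B)=\E\rho^2$ gives
\begin{equation}
\label{eq:random insertion}
\kappa_p\ge{2p\over p+2}\inf_{B,k,C}{\E[v^{2/p}\min(v,\Lambda)]\over\E v^{2/p}}.
\end{equation}

A union bound over the centroids shows that $\Pr(v\in I)\le|I|$ for every interval $I$. Thus $v$ has a density bounded by $1$. Take $\Lambda=1$ and
$$
f(u)=u^{2/p}\Big[\min(u,1)-{p+2\over2p+2}\Big].
$$
Then $f\le f(1)$ on $[0,1]$, $f\ge f(1)$ on $[1,\infty)$, and $\int_0^1f=0$. It follows that
$$
\E f(v)-f(1)\ge\int_0^1[f(u)-f(1)]\,du=-f(1).
$$
So $\E f(v)\ge0$, and~\eqref{eq:random insertion} gives $\kappa_p\ge p/(p+1)$.

(iii) For $p=1$, $V_k(B)$ is proportional to $k^{-2}$, so $\kappa_1=2$.

For large $p$, note that $v^{2/p}$ and $\min(v,\Lambda)$ both increase with $v$. The ratio in~\eqref{eq:random insertion} is therefore at least $\E\min(v,\Lambda)=\int_0^\Lambda\Pr(v>\lambda)\,d\lambda$. Lemma~\ref{lem:void} and Fatou's lemma give $\liminf_p\kappa_p\ge2(1-e^{-\Lambda})$. Letting $\Lambda\to\infty$ and using (i), we obtain $\kappa_p\to2$.

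For $p=2$, rescale $B$ to have area $3\sqrt3k/2$. Since $Q_2=5/(18\sqrt3)$~\cite{graf}, we have $\int_B\rho^2=[5\sqrt3/8+o(1)]k$. Gruber's theorem~\cite{gruber} states that, in any asymptotically optimal sequence of $k$-point sets for a rectangle of fixed shape, all but $o(k)$ points are regular. A point is regular if exactly six other points lie within distance $1.1\sqrt3$, and they form, up to $o(1)$, a regular hexagon of side $\sqrt3$ centered at it. The theorem applies along any sequence of boxes in ${\cal B}_A$, by passing to a subsequence whose shapes converge and applying linear maps that tend to the identity.

Regular points are separated from each other. So only $o(k)$ of them lie within a fixed distance of an irregular point or of the boundary. Consequently, $C$ contains a patch of any fixed radius inside $B$ that converges, up to a rigid motion, to a patch of the hexagonal lattice. By continuity, it suffices to compute the gain in that lattice.

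The cells of the lattice are regular hexagons of side $1$. Put the origin at a vertex shared by three cells, one of which has center ${\bm c}=(1,0)$. Add a centroid at the origin, and move the centers of the three cells radially to distance $1.2$. The cell of ${\bm c}$ has area $3\sqrt3/2$, and its width at abscissa $x_1\le3/2$ is $2\sqrt3\min(x_1,1/2)$. Serving it by ${\bm0}$ and $1.2{\bm c}$ gains
$$
\int_0^{0.6}(1.44-2.4x_1)\,2\sqrt3\min(x_1,1/2)\,dx_1-{3\sqrt3\over2}(0.2)^2=0.112\sqrt3 .
$$

There is a further gain beyond the two edges of this cell that meet at $(2,0)$. Consider the rectangle erected on one of them inside the neighboring cell. A point at depth $u$ in it has $x_1\ge3/2$, and its old squared distance is $\|{\bm x}-{\bm c}\|^2-2\sqrt3u$. Switching it to $1.2{\bm c}$ gains
$$
0.4(x_1-1)-0.04-2\sqrt3u\ge0.16-2\sqrt3u.
$$
The positive part integrates to $0.16^2/(4\sqrt3)$. There are six such edges in all, and they border six distinct cells. Every other point keeps its old centroid.

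The total gain is at least $(0.336+0.0128)\sqrt3$, which exceeds $0.558\cdot5\sqrt3/8$. Hence $\kappa_2\ge1.116$. \qed

\medskip
{\bf Proof of Corollary~\ref{cor:stopping}.} Choose $2w/\pi<c<\kappa_p$. For large $K$ and $B\in{\cal B}_A$,
$$
V_{K+1}(B)/V_K(B)\le1-c/(pK)<1-2w/(\pi pK)\le R(K+1).
$$
By Lemma~\ref{lem:limit}, $\Gap(K)>\Gap(K+1)$ with probability tending to one. The remaining claims follow from Theorem~\ref{thm:increments}. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:shapes}.} The claims of Lemma~\ref{lem:limit} under Condition (a) were proved in this generality. For (i), Jensen's inequality gives
$$
\sum_r\eta_r{V_{m_r}(P_r)\over V_1(P_r)}\ge\Big[1+\sum_r{\eta_r(m_r-1)\over w_*(P_r)}\Big]^{-2/p}\ge(1+\theta t)^{-2/p}
$$
whenever $\sum_rm_r\le K+j$ and $t=j/K$. Choose $2\theta<c<2$, and then $\varepsilon>0$ such that $(1+t)^c>(1+\theta t)^2$ on $(0,\varepsilon]$. Now~\eqref{eq:iterated} handles $j_c<j\le\varepsilon K$, and~\eqref{eq:far range} handles larger $j$.

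For (ii), repeat the proof of Theorem~\ref{thm:main}(iii) with $V_m(P)/V_1(P)$ in place of $D_m$. If $w=1$, take $L=K$ and equal weights. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:pca}.} The sample covariance matrix divided by $\phi_n^2$ converges to a matrix of rank $q$. So the last $p-q$ principal directions become orthogonal to the affine span of the ${\bm\nu}_r$. The noise is uniformly $o_P(\phi_n)$, and hence so are the corresponding edges of $B_n$. The longest edge has order $\phi_n$. Therefore $V_k(B_n)=[1+o_P(1)]V_k(B')$, where $B'$ is the $q$-dimensional box formed by the first $q$ edges.

In an optimal solution for $B'$, some coordinate in some cell contributes at least $V_k(B')/(qk)$. The cell is convex, so this coordinate has a log-concave density. Split the cell at the median of the coordinate, and let $a$ and $b$ be the distances from the median to the two conditional means. The standard deviation of a nonnegative log-concave variable is at most its mean. So the variance within the two halves is at most $(a^2+b^2)/2$, while the variance between them is $(a+b)^2/4$. The split thus removes at least one third of the contribution, and
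$$
V_{k+1}(B')\le[1-1/(3qk)]V_k(B')\qquad\text{for every }k.
$$
Let $w\ge1$ be the imbalance. Iterating this bound and using the first inequality in~\eqref{eq:data bounds}, which holds for any $w$, gives
$$
G_{B'}(K+j)\le-{1\over3q}\log(1+t)+{2\over p}\log(1+wt/w_p)<\Big({2w\over p}-{1\over3q}\Big)\log(1+t)\le0 .
$$
The conclusion follows from Lemma~\ref{lem:limit}. \qed

\medskip
{\bf Proof of Corollary~\ref{cor:random}.} Apply the last paragraph of the proof of Lemma~\ref{lem:limit} to ${\bm\nu}_1,\dots,{\bm\nu}_K$. It shows that Condition (b) holds with $A=2$, with probability tending to one as $K\to\infty$.

(i) The claim for $\hat k$ follows from Theorem~\ref{thm:main}(ii). Let $\hat P_K$ be the empirical distribution of the ${\bm\nu}_r$. As $n\to\infty$, $W_2/W_1$ converges in probability to $V_2(\hat P_K)/V_1(\hat P_K)$. As $K\to\infty$, this converges to $D_2=1-2/(\pi p)$. Halving the longest edge of any box gives $V_2(B)/V_1(B)\le1-3/(4p)$. Since $3/4>2/\pi$, \eqref{eq:reference limit} shows that $\Gap(1)>\Gap(2)$ is typical.

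(ii) Write the weights as normalized independent exponential variables. In probability, the fraction of $r$ with $K\alpha_r\ge4$ tends to $e^{-4}>0.01$, and $K\sum_r\alpha_r^2$ tends to $2$. Splitting $j=\lfloor K/100\rfloor$ of these heavy clusters gives $R(K+j)\le1-8t/(\pi p)$, whereas $(1+t)^{-2/p}\ge1-2t/p$. Since $8/\pi>2$, \eqref{eq:uniform zador} gives $G_B(K+j)\ge2\delta$ on ${\cal B}_2$ for large $K$ and some $\delta=\delta(p)>0$.

For $K\le k\le(1+\gamma)K$, at most $\gamma K$ clusters are split, and the Cauchy--Schwarz inequality gives $R(k)\ge1-(3\gamma)^{1/2}$. So $G_B(k)\le\delta$ if $\gamma$ is small. Lemma~\ref{lem:limit} completes the proof. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:outliers}.} The statements below hold with probability tending to one. As in the proof of Corollary~\ref{cor:algorithm}, all noise vectors are shorter than $d/4$, and the algorithm returns the true partition at $k=K$. Hence $W_K=[1+o_P(1)]np\sigma^2$.

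Let $h$ be the largest distance from an observation to its nearest initial centroid. The max-min rule keeps the initial centroids at least $h$ apart, and the final SSQ is at most $nh^2$. For $k=2K$, at least $K$ initial centroids lie in the $K_1$ large clusters. Each of these clusters lies in a ball of radius $2\sigma(\log n)^{1/2}$. Comparing volumes gives
$$
K\le K_1[1+4\sigma(\log n)^{1/2}/h]^p.
$$
So $h=o(\sigma)$, and $W_{2K}/W_K\stackrel{P}\to0$.

Since $K\to\infty$, comparing volumes also gives $d/\Delta\to0$. Thus $B_n\in{\cal B}_{2A}$. Let $\ell$ be its longest edge. The same packing argument gives $W^*_{K,b}=O(n\ell^2K^{-2/p})$.

For a lower bound, divide each edge of $B_n$ into $g=\lceil3(4K)^{1/p}\rceil$ equal parts. Because $K\log n/n\to0$, each of the $g^p$ small boxes contains at least $n/(2g^p)$ points of every reference sample. At most $2K3^p\le g^p/2$ small boxes contain one of the $2K$ centroids or touch a box that does. All other boxes are at distance at least $\ell/(2Ag)$ from every centroid. Hence $W^*_{2K,b}\ge n\ell^2/(16A^2g^2)$. The ratios $W^*_{2K,b}/W^*_{K,b}$ are therefore bounded away from zero, and $\Gap(2K)-\Gap(K)\stackrel{P}\to\infty$. \qed

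\end{document}
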